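\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cH}{\mathcal H}
\newcommand{\mm}{\mathsf m}
\newcommand{\Wass}{\mathbb W_1}
\newcommand{\TT}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lag}{lag}

\begin{document}

\title[The price of acceleration in closed loop]{The Price of Acceleration for Closed Loop Distributions with Positive Ricci Curvature}
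\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study, in a Hilbert space, optimization with decision-dependent distributions when the population reacts gradually. At each round it makes one step of a random walk that depends on the deployed decision and has coarse Ricci curvature at least $\kappa\le 1/2$. We assume that the invariant measure is Lipschitz in the decision and that the steady-state problem is a strongly convex composite minimization, whose condition number $Q$ includes the strength of the feedback. For large $Q$, we prove that the dimension-free number of rounds a deterministic learner needs to reach relative accuracy $\epsilon\le 1/8$ is
\[
\kappa^{-1}\sqrt Q\;2^{\Theta(\log^*Q)}\log(1/\epsilon),
\]
where $\log^*$ is the iterated logarithm. Thus the usual factor $\log Q$ paid by inexact accelerated methods is unnecessary, but it cannot be replaced by a constant. We also show that no linear inertial method with constant coefficients accelerates on this class.
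\end{abstract}

\maketitle

\section{Introduction}

In performative prediction \cite{Perdomo,DX}, deploying a decision $x$ makes the data follow a distribution $\mm_x$. One looks for an equilibrium, that is, a solution of
\begin{equation}\label{eq:equil}
0\in\partial g(\bar x)+B_{\mm_{\bar x}}(\bar x),\qquad\text{where}\quad B_\nu(x):=\mathbb E_{\xi\sim\nu}B(x,\xi).
\end{equation}
Ennaji, Fadili and Attouch \cite{EFA} approach this problem through dynamical systems (see also \cite{SEF}). They show that, for weak enough feedback, inertial dynamics with viscous and Hessian damping keep their accelerated rate. They also relate the Lipschitz behavior of $x\mapsto\mm_x$ to Ollivier's coarse Ricci curvature \cite{Ollivier}, and propose random walks on metric spaces as a framework for the subject.

In these works, as in the recent complexity results \cite{ACPSY,FP}, the population reaches $\mm_x$ as soon as $x$ is deployed. Real populations take time, and curvature is a natural measure of how much. A random walk with curvature $\kappa$ approaches its invariant measure by a factor $1-\kappa$ per step. This suggests joining the two themes of \cite{EFA}:
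\begin{quote}
\emph{If $\mm_x$ is only the invariant measure of a positively curved random walk, how much of the acceleration survives?}
\end{quote}
With an instantaneous population and condition number $Q$, the optimal cost is of order $\sqrt Q$ rounds per digit of accuracy. Since the population relaxes in time $1/\kappa$, one would expect $\sqrt Q/\kappa$.

The difficulty is that an inertial method moves fast and leaves the population behind. The resulting gradient error is proportional to its velocity, and accelerated methods accumulate such errors \cite{SRB,DGN}. The usual remedy is to pause after each step until the error has decreased by a power of $Q$. This costs an extra factor $\log Q$, familiar from Catalyst \cite{LMH} and other nested methods. That factor has been removed for structured problems, using exact gradients or guarantees on the inner objective \cite{MS,KG,CJJS}. Neither is available from a population that is only known to contract.

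Gradually reacting populations have been studied for repeated retraining \cite{BHK} and for gradient methods \cite{LW,RDFR,HBDM}. Sufficient separations of time scales for gradient and momentum flows are given in \cite{HBHD}. To our knowledge, the optimal complexity was not known. We show that it lies strictly between the two natural candidates $\sqrt Q/\kappa$ and $\sqrt Q\log Q/\kappa$.

\subsection{Statement of the problem}
Let $\cH$ be a real Hilbert space and $(\Xi,d)$ a complete separable metric space. For each $x\in\cH$, let $P_x$ be a Markov kernel on $\Xi$ with finite first moments.

\begin{assumption}[Positive curvature]\label{as:1}
There is $\kappa\in(0,1/2]$ such that
\[
\Wass\big(P_x(\xi,\cdot),P_x(\xi',\cdot)\big)\le(1-\kappa)\,d(\xi,\xi')\quad\text{for all }x\in\cH,\ \xi,\xi'\in\Xi.
\]
\end{assumption}
Then $P_x$ has a unique invariant measure $\mm_x$ with finite first moment.

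\begin{assumption}[Lipschitz distributions]\label{as:2}
For all $x,y\in\cH$, we have $\Wass(\mm_x,\mm_y)\le\tau\|x-y\|$, and $B(x,\cdot):\Xi\to\cH$ is $\beta$-Lipschitz.
\end{assumption}

\begin{assumption}[Convex steady state]\label{as:3}
There are constants $L\ge\mu>0$ with $L\ge\beta\tau$, and a convex function $f$ with $L$-Lipschitz gradient, such that $B_{\mm_x}(x)=\nabla f(x)$ for all $x$. Moreover, $g$ is proper, convex and lower semicontinuous, and $f+g$ is $\mu$-strongly convex.
\end{assumption}

The equilibrium $\bar x$ of \eqref{eq:equil} is then the minimizer of $f+g$. We set $Q:=L/\mu$.

\begin{example}\label{ex:1}
\begin{enumerate}[1.]
\item Let $x$ be a vector of prices and $\Xi=\{0,1\}^N$ with the Hamming distance. At each round one user $i$, drawn uniformly, revises her choice and becomes active with probability $(1+e^{\ip{u_i}{x}})^{-1}$. This walk has curvature at least $1/N$. For the excess supply $B(x,\xi)=b-\sum_i\xi_iu_i$, we get $f(x)=\ip bx+\sum_i\log(1+e^{-\ip{u_i}x})$.
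\item Let $P_x(\xi,\cdot)=\delta_{\Phi_x(\xi)}$ for a contraction $\Phi_x$. This describes a gradient computed by a warm-started inner solver, as in bilevel or min-max optimization. One round is one inner iteration.
\end{enumerate}
\end{example}

We start from $x_0$ and a distribution $\nu_0$ with $\|x_0-\bar x\|\le R$ and $\beta\Wass(\nu_0,\mm_{x_0})\le LR$. At round $t\ge1$, the learner deploys $x_t$, the population moves to
\[
\nu_t=\nu_{t-1}P_{x_t},
\]
and the learner observes $\nu_t$. The learner knows $\cH,\Xi,g,B,x_0,\nu_0$ and all the constants, but not the kernels $P_x$ nor $f$. It is \emph{deterministic} if $x_t$ is a function of these data and of $\nu_1,\dots,\nu_{t-1}$.

Let $\TT(\kappa,Q,\epsilon)$ be the smallest $T$ for which some deterministic learner guarantees $\|x_T-\bar x\|\le\epsilon R$ on every instance satisfying Assumptions \ref{as:1}--\ref{as:3} with parameters $\kappa$ and $Q$. There is no restriction on the dimension.

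\subsection{Contributions and organization of the paper}
Let $\log^*Q$ be the number of times $\log_2$ must be applied to $Q$ to obtain a number at most $1$. Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all sufficiently large $Q$, all $\kappa\in(0,1/2]$ and all $\epsilon\in(0,1/8]$,
\[
c\Big(\frac98\Big)^{\log^*Q}\ \le\ \frac{\TT(\kappa,Q,\epsilon)}{\kappa^{-1}\sqrt Q\,\log(1/\epsilon)}\ \le\ C^{\log^*Q}.
\]
\end{theorem}

The upper bound uses only the vectors $B_{\nu_t}(x_t)$ and proximal mappings of $g$. The lower bound holds already for $g=0$ and a squared loss. Its instances satisfy the contraction condition of \cite{Perdomo,EFA}, with $\rho=1-1/Q<1$. They are also of the second type in Example \ref{ex:1}. Hence no deterministic scheme can accelerate an arbitrary black-box contraction with only a constant overhead.

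Section \ref{sec:prelim} collects preliminaries. Section \ref{sec:lin} shows that linear inertial methods with constant coefficients have worst-case rate no better than $1-4\kappa/Q$. The upper bound is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}. Section \ref{sec:comments} discusses what remains open.

\section{Notation and preliminaries}\label{sec:prelim}
We write $q:=1-\kappa$ and $\log_+:=\max(\log,0)$. The constants in $O(\cdot)$ are absolute.

\subsection{Convex analysis}
We refer to \cite{BC} for the following facts. Let $h$ be proper, convex and lower semicontinuous.
\begin{itemize}
\item The mapping $\prox_h$ is firmly nonexpansive. In particular, $\|\prox_h(x)-x\|\le\|x^\star-x\|$ for every minimizer $x^\star$ of $h$.
\item The Moreau envelope $\tilde h(x)=\min_y h(y)+\frac12\|y-x\|^2$ is convex. Its gradient $\mathrm{Id}-\prox_h$ is $1$-Lipschitz, and is bounded by $\sigma$ if $h$ is $\sigma$-Lipschitz.
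\item If $h$ is the maximum of finitely many affine functions, called \emph{pieces}, and $y=\prox_h(x)$, then $x-y$ is a convex combination of the gradients of the pieces active at $y$.
\end{itemize}
The definition of $\prox$ also gives
\begin{equation}\label{eq:local}
y=\prox_h(x),\quad h'\ge h,\quad h'(y)=h(y)\quad\Longrightarrow\quad y=\prox_{h'}(x).
\end{equation}

\subsection{Coarse Ricci curvature}
By \cite[Proposition 20 and Corollary 21]{Ollivier}, Assumption \ref{as:1} gives the existence and uniqueness of $\mm_x$ and the first inequality below. The second is the Kantorovich--Rubinstein bound.
\begin{equation}\label{eq:contract}
\Wass(\nu P_x,\mm_x)\le q\,\Wass(\nu,\mm_x),\qquad \|B_\nu(x)-\nabla f(x)\|\le\beta\,\Wass(\nu,\mm_x).
\end{equation}

\section{Inertial methods with constant coefficients}\label{sec:lin}
Consider a method of any order $n$ of the form
\begin{equation}\label{eq:lin}
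x_{t+1}=\sum_{i=0}^n\big(a_ix_{t-i}-c_iB_{\nu_{t-i}}(x_{t-i})\big),\qquad\sum_{i=0}^na_i=1,
\end{equation}
with real coefficients that may depend on $\kappa,L,\mu$. This includes the heavy ball method, Nesterov's method with constant momentum, and explicit discretizations of inertial systems with constant viscous and Hessian damping.

\begin{proposition}\label{prop:lin}
Let $\kappa\in(0,1/2]$, $L=1$ and $Q>4$. For every method \eqref{eq:lin} there is an instance with $\cH=\mathbb R^2$ and $g=0$ on which the closed loop has a trajectory satisfying $\|x_t-\bar x\|\ge(1-4\kappa/Q)^t\|x_0-\bar x\|>0$ for all $t\ge0$.
\end{proposition}

\begin{proof}
We use an interpolation argument of the kind common in robust control \cite{DFT}. Let $\cH=\mathbb C$, let $\Xi=\mathbb C^2$ with the maximum norm, and put $\mu=1/Q$, $\rho=1-\mu$. For $|\zeta|\le1/2$, take the deterministic walk and the operator
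\[
\Phi_x(\xi,w)=\big(x-\zeta(x-w),\ qw+\kappa x\big),\qquad B\big(x,(\xi,w)\big)=x-\rho\xi.
\]
The map $\Phi_x$ is a $q$-contraction with fixed point $(x,x)$. The assumptions thus hold with $f=\frac\mu2|\cdot|^2$ and $\bar x=0$.

Put $p(z)=z^{n+1}-\sum_ia_iz^{n-i}$ and $r(z)=\sum_ic_iz^{n-i}$. For $z\notin\{0,q\}$, the sequences $x_t=z^t$ and $w_t=\kappa z^{t+1}/(z-q)$ define a trajectory as soon as
\[
p(z)+\mu r(z)+\rho\zeta\,r(z)\frac{z-1}{z-q}=0.
\]
If $p+\mu r$ has a zero in the disc $|z-1|\le4\kappa/Q$, take $\zeta=0$. Otherwise
\[
\Theta(z)=\frac{r(z)}{p(z)+\mu r(z)}\cdot\frac{z-1}{z-q}
\]
is holomorphic near this disc, and $p(1)=0$ gives $\Theta'(1)=Q/\kappa$. By Cauchy's estimate, $|\Theta(z)|\ge4$ at some point $z$ of the disc. We take $\zeta=-1/(\rho\Theta(z))$.
\end{proof}

\section{An accelerated learner}\label{sec:upper}
In this section we prove the following.

\begin{theorem}\label{thm:upper}
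There is an absolute constant $C$ such that, for $Q\ge1$ and $\kappa,\epsilon\in(0,1/2]$,
\[
\TT(\kappa,Q,\epsilon)\le C^{1+\log^*Q}\,\kappa^{-1}\sqrt Q\,\log(1/\epsilon).
\]
\end{theorem}

The learner makes long moves only rarely. Between two of them it solves a proximal subproblem of condition number about $\log^2Q$, using the same learner recursively. The outer loop is an accelerated hybrid proximal extragradient method \cite{MS}. The subproblems are solved to small residual by recursive regularization \cite{AZ,LOZ}. The idea of avoiding a logarithm through a small inner residual appears in \cite{KG}.

Dividing $f$, $g$ and $B$ by $L$, we assume that $L=1$.

\subsection{Queries and their price}
A \emph{query} is a pair $(x,\eps)$ with $\eps>0$. Its answer is a vector within $\eps$ of $\nabla f(x)$. If the previous query was $(x',\eps')$, its \emph{price} is
\[
\pi=1+\log_+\frac{\eps'+\|x-x'\|}{\eps}.
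\]
Suppose that the current population satisfies $\beta\Wass(\nu,\mm_{x'})\le\eps'$, and deploy $x$ for $\lceil\pi/\kappa\rceil$ rounds. By \eqref{eq:contract} and $\beta\tau\le1$, the new population satisfies $\beta\Wass(\nu,\mm_x)\le\eps$, and $B_\nu(x)$ is a valid answer. So, starting from $(x_0,R)$, queries of total price $\Pi$ take at most $2\Pi/\kappa$ rounds.

Prices satisfy the triangle inequality. Indeed, if $m\ge1$ and $\eps''+\|x''-x'\|\le m\eps'$, then $\eps''+\|x''-x\|\le m(\eps'+\|x'-x\|)$.

\begin{definition}\label{def:routine}
A \emph{$Q$-routine with budget $H\ge1$} receives a function $g$ such that $f+g$ is $Q^{-1}$-strongly convex, with minimizer $x^\star$. It starts after a query $(x_0,r)$ and has the following properties.
\begin{enumerate}[(a)]
\item It makes queries of total price at most $H$, the last one being $(x_0,r)$. It returns a point $x_1$ with $\|x_1-x_0\|\le r$.
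\item If $\|x_0-x^\star\|\le r$, then $\|x_1-x^\star\|\le r/2$.
\end{enumerate}
For $K\ge1$, we say that $\mathcal R(Q,K)$ holds if, for every $Q'\in[1,Q]$, there is a $Q'$-routine with budget $K\sqrt{Q'}$.
\end{definition}

A \emph{halving} is a call to a routine followed by the query $(x_1,r/2)$, whose price is at most $3$. Halvings can be chained.

\begin{remark}\label{rem:abort}
It suffices to prove the price bound and (b) when $\|x_0-x^\star\|\le r$. To obtain (a) in general, project the output on the ball of radius $r$ about $x_0$. Before each query other than the last, check that the budget covers this query and a return to $(x_0,r)$. If it does not, query $(x_0,r)$ at once and output $x_0$. By the triangle inequality, this never happens when $\|x_0-x^\star\|\le r$.
\end{remark}

\subsection{A certified proximal step}
\begin{lemma}\label{lem:step}
Let $\lambda\in(0,1]$ and suppose that $\mathcal R(1/\lambda,K)$ holds. Let $\varphi=f+g$, $c\in\cH$ and $0<\eta\le\lambda\eps$. Starting after the query $(c,\eps)$, one can compute $y,p\in\cH$ such that
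\begin{equation}\label{eq:cert}
\dist\big(\lambda p,\partial\varphi(y)\big)\le\eta,\qquad\|p+y-c\|\le21\eps.
\end{equation}
The last query is $(y,\eta)$, and the total price is
\[
O\Big(\big(1+\sqrt{\|p\|/\eps}\,\big)\big(K\lambda^{-1/2}+\log(\eps/\eta)\big)\Big).
\]
\end{lemma}

\begin{proof}
Let $g_c=g+\frac\lambda2\|\cdot-c\|^2$ and $\psi_0=f+g_c$, with minimizer $u_0^\star$. Let $J\ge0$ be the least integer with $4^J\lambda\ge1$. For $s=0,1,\dots$, run the following trial, starting from the query $(c,2^s\eps)$.
\begin{enumerate}[1.]
\item Apply $s$ halvings to $\psi_0$, obtaining $u_0$.
\item For $j=1,\dots,J$, apply three more halvings to $\psi_j=\psi_{j-1}+\frac{4^j\lambda}2\|\cdot-u_{j-1}\|^2$, obtaining $u_j$. Use the routine for $Q'=\max(1,4^{-j}/\lambda)$.
\item Query $(u_J,\eta)$, with answer $b$, and set $y=\prox_{g_c}(u_J-b)$. Accept if $\|u_J-y\|\le19\lambda\eps$.
\end{enumerate}

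We claim that the trial is accepted if $\|c-u_0^\star\|\le2^s\eps$. Let $u_j^\star$ minimize $\psi_j$. We have $\|u_0-u_0^\star\|\le\eps$, and $\|u_j^\star-u_{j-1}\|\le\|u_{j-1}^\star-u_{j-1}\|$ by firm nonexpansiveness. By induction, $\|u_j-u_j^\star\|\le8^{-j}\eps$. Summing the radii of the successive halvings gives $\|u_J^\star-u_{j-1}\|\le2\cdot8^{1-j}\eps$. Hence
\[
w:=-\sum_{j=1}^J4^j\lambda(u_J^\star-u_{j-1})\in\partial\psi_0(u_J^\star)\quad\text{satisfies}\quad\|w\|\le16\lambda\eps.
\]
Now $u_J^\star=\prox_{g_c}(u_J^\star-\nabla f(u_J^\star)+w)$ and $\|u_J-u_J^\star\|\le\lambda\eps$. Since $\mathrm{Id}-\nabla f$ is nonexpansive, $\|y-u_J^\star\|\le18\lambda\eps$. This proves the claim.

After acceptance, query $(y,\eta)$, with answer $b'$, and define $p$ by
\[
\lambda p=u_J-b-y-\lambda(y-c)+b'.
\]
Then $\lambda p-b'\in\partial g(y)$, which gives the first part of \eqref{eq:cert}. For the second, $\lambda\|p+y-c\|\le\|u_J-y\|+2\eta\le21\lambda\eps$.

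It remains to bound the price. The budgets in step 2 sum geometrically, so trial $s$ costs $O((s+1)K\lambda^{-1/2}+\log(\eps/\eta))$. In all cases $\|u_J-c\|\le2^{s+1}\eps$, so starting the next trial costs $O(1)$. By \eqref{eq:cert} and strong convexity, $\|y-u_0^\star\|\le22\eps$, and thus $\|c-u_0^\star\|\le\|p\|+43\eps$. By the claim, the accepted index satisfies $(s+1)^2=O(1+\sqrt{\|p\|/\eps})$.
\end{proof}

\subsection{Convergence properties}
\begin{lemma}\label{lem:rec}
There is an absolute constant $C_0\ge1$ with the following property. If $Q\ge256$ and $\mathcal R(\log_2^2Q,K)$ holds, then there is a $Q$-routine with budget $C_0K\sqrt Q$.
\end{lemma}

\begin{proof}
By Remark \ref{rem:abort}, assume that $\|x_0-x^\star\|\le r$. Set
\[
\lambda=\frac1{\log_2^2Q},\qquad n=\big\lceil6\sqrt{\lambda Q}\big\rceil,\qquad\eps=\frac r{32n^{3/2}},\qquad\eta=\frac{\lambda\eps}n,
\]
and $a_k=k/2$, $A_k=k(k+1)/4$, $y_0=z_0=x_0$. For $k=1,\dots,n$, put
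\[
c_k=(A_{k-1}y_{k-1}+a_kz_{k-1})/A_k,
\]
query $(c_k,\eps)$, compute $(y_k,p_k)$ by Lemma \ref{lem:step}, and set $z_k=z_{k-1}-a_kp_k$. Finally, query $(x_0,r)$ and return $y_n$.

With $\varphi=f+g$, define the energy
\[
\mathcal V_k=\frac{A_k}\lambda\big(\varphi(y_k)-\varphi(x^\star)\big)+\frac12\|z_k-x^\star\|^2,\qquad \mathcal V_0=\frac12\|x_0-x^\star\|^2.
\]
Choose $\tilde p_k\in\lambda^{-1}\partial\varphi(y_k)$ with $\|\tilde p_k-p_k\|\le\eps/n$. The subgradient inequalities at $y_{k-1}$ and $x^\star$, with weights $A_{k-1}$ and $a_k$, give
\[
\mathcal V_k-\mathcal V_{k-1}\le A_k\ip{\tilde p_k}{y_k-c_k}+a_k\ip{\tilde p_k-p_k}{z_{k-1}-x^\star}+\tfrac12a_k^2\|p_k\|^2.
\]
By \eqref{eq:cert},
\[
\ip{\tilde p_k}{y_k-c_k}\le-\|p_k\|^2+22\eps\|p_k\|+21\eps^2\le-\tfrac34\|p_k\|^2+505\eps^2.
\]
Since $a_k^2\le A_k$, we obtain
\[
\mathcal V_k+\tfrac14A_k\|p_k\|^2\le\mathcal V_{k-1}+505A_k\eps^2+\frac{a_k\eps}n\|z_{k-1}-x^\star\|.
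\]
We have $\sum_{k\le n}A_k\le n^3/2$ and $\sum_{k\le n}a_k\le n^2/2$. As long as $\|z_{k-1}-x^\star\|\le\sqrt2\,r$, each of the two error terms therefore sums to at most $r^2/4$. By induction,
\begin{equation}\label{eq:energy}
\mathcal V_k+\frac14\sum_{j\le k}A_j\|p_j\|^2\le r^2\qquad(k\le n).
\end{equation}
Strong convexity yields $\|y_k-x^\star\|^2\le8\lambda Qr^2/k^2$. In particular, $\|y_n-x^\star\|\le r/2$.

All the points $y_k,z_k,c_k$ lie within $O(\sqrt Q\,r)$ of $x^\star$, and $r/\eta\le Q^{O(1)}$. Hence each query $(c_k,\eps)$ has price $O(\log Q)=O(\lambda^{-1/2})$. By Lemma \ref{lem:step}, the total price is
\[
O\Big(K\lambda^{-1/2}\sum_{k\le n}(1+\sqrt{\theta_k})\Big),\qquad\theta_k:=\|p_k\|/\eps.
\]
By \eqref{eq:energy}, $\sum_k(k\theta_k/n)^2=O(n)$. Young's inequality gives $\sqrt{\theta_k}\le(k\theta_k/n)^2+(n/k)^{2/3}$. So the total price is $O(K\lambda^{-1/2}n)=O(K\sqrt Q)$.
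\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The point $x^+=\prox_g(x-\nabla f(x))$ satisfies
\[
2\big(\varphi(x^+)-\varphi(x^\star)\big)\le\|x-x^\star\|^2-\|x^+-x^\star\|^2
\]
by \cite[Lemma 2.3]{BT}. Hence $\|x^+-x^\star\|^2\le\|x-x^\star\|^2/(1+1/Q)$. For $Q\le256$, a fixed number of such steps, with gradient errors equal to a small fixed fraction of $r$, halves the distance at price $O(1)$. So $\mathcal R(256,K_0)$ holds for an absolute constant $K_0$.

Let $Q_0=256$ and $Q_{j+1}=2^{\sqrt{Q_j}}$. By Lemma \ref{lem:rec} and induction, $\mathcal R(Q_j,C_0^jK_0)$ holds. The numbers $s_j=\sqrt{Q_j}/4$ satisfy $s_0=4$ and $s_{j+1}\ge2^{s_j}$, so $Q_j\ge Q$ for $j=\log^*Q$. It remains to perform $\lceil\log_2(1/\epsilon)\rceil$ halvings from $(x_0,R)$.
\end{proof}

\section{The lower bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $Q$, all $\kappa\in(0,1/2]$ and all $\epsilon\in(0,1/8]$. For every deterministic learner there is an instance with $\cH=\ell^2$, $g=0$ and $\nu_0=\mm_{x_0}$ on which $\|x_t-\bar x\|>\epsilon R$ for all
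\[
t\le c\,(9/8)^{\log^*Q}\,\kappa^{-1}\sqrt Q\,\log(1/\epsilon).
\]
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} together prove Theorem \ref{thm:main}.

As in the classical lower bounds \cite{NY,GN}, we smooth a maximum of affine functions that are revealed one at a time. Two ingredients are new. First, the population hides new information from a learner that has moved too far recently, so useful queries made within $m/\kappa$ rounds stay within a distance $e^{O(m)}$ of each other. Second, we exploit this weak confinement by tilting the affine functions along a direction in which the learner must travel very far. This gains a factor $6/5$. The gain can be repeated on each of about $\log^*Q$ time scales.

\subsection{A game with confined queries}
Fix $\sigma>0$. At turn $b=1,2,\dots$, a player submits an \emph{anchor} $c_b\in\cH$ and a finite, possibly empty, set $X_b\subset\cH$. The player must respect
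\begin{equation}\label{eq:confine}
\|x-c_a\|\le4^{b-a+1}\sigma\qquad\text{for all }a\le b\text{ and }x\in X_b.
\end{equation}
The adversary holds a maximum $h$ of finitely many affine pieces. It adds one piece, and then returns the \emph{answers} $y=\prox_h(x)$ for $x\in X_b$.

A unit vector is \emph{fresh} if it is orthogonal to all the vectors that have appeared so far, including the gradients of all affine functions defined so far. A fresh vector is orthogonal to all earlier answers.

Let $M\ge1$ be an integer and $n_0=1$. Consider integers $r_j$ and numbers $n_j,\omega_j$ with
\begin{equation}\label{eq:sizes}
r_j\ge(96M)^2\,4^{96n_{j-1}},\qquad n_j=48\,r_jn_{j-1},\qquad\omega_j=(5/6)^{2j}n_j^2.
\end{equation}
Note that $\omega_0=1$, $\omega_j=(40r_j)^2\omega_{j-1}$ and $\omega_j\ge n_j$.

\begin{lemma}\label{lem:game}
Let $j\ge0$, let $\ell$ be affine, let $\Delta>0$, and set $\gamma=\sqrt{\Delta/n_j}$. The adversary has a strategy $\mathsf S_j(\ell,\Delta)$ for $n_j$ consecutive turns, adding pieces $\ell+\phi_1,\dots,\ell+\phi_{n_j}$, with the following properties. Here $E$ is the span of the fresh vectors that it chooses.
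\begin{enumerate}[(a)]
\item For all $b$, we have $\nabla\phi_b\in E$, $\|\nabla\phi_b\|\le3^j\gamma$ and $\phi_b(0)\le0$.
\item There is $v\in E$ with $\|v\|^2\le\omega_j/\Delta$ and $\ip{\nabla\phi_b}v=-1$ for all $b$.
\item Suppose that $\sigma\le2^{-j}M\gamma$ and that all pieces of $h$ are $\sigma$-Lipschitz. Then every answer $y$ of the $b$-th turn of the strategy satisfies $\phi_b(y)\ge-\Delta$, and $\phi_b(y)\ge\phi_{b'}(y)$ for all $b'>b$.
\end{enumerate}
\end{lemma}

\begin{remark}
The classical construction with orthogonal pieces has $n_j^2$ in place of $\omega_j$ in (b). The whole gain lies in the factor $(5/6)^{2j}$.
\end{remark}

\begin{proof}
For $j=0$, take $\phi_1=\sqrt\Delta\ip e\cdot$, where $e$ is fresh after the player's move, and $v=-e/\sqrt\Delta$. Only this piece involves $e$, so every answer satisfies $\ip ey\ge-\sqrt\Delta$. All three properties follow.

Let $j\ge1$. Write $r=r_j$, $n'=n_{j-1}$ and $\omega'=\omega_{j-1}$.

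\emph{The strategy.} Choose a fresh vector $e$ and set
\[
\delta=\frac\Delta{50r},\qquad\alpha=\sqrt{\frac\delta{r\omega'}},\qquad p(x)=\alpha\ip ex.
\]
We maintain two affine functions of one variable, initially $U(s)=-s/5$ and $V(s)=3s/5$. They will only be lowered by constants.

Divide the turns into $r$ \emph{blocks}, each made of $48$ \emph{steps} of $n'$ turns. In a given block, let $P=p(c)$, where $c$ is the anchor of its first turn. At the start of each step, put
\[
(\Lambda,\Delta')=\begin{cases}(V,4\delta)&\text{if }V(P)\ge U(P)+4\delta,\\(U,\delta)&\text{otherwise.}\end{cases}
\]
Play $\mathsf S_{j-1}(\ell+\Lambda\circ p,\Delta')$ during the step. Thus $\phi_b=\Lambda\circ p+\phi_b'$, where $\phi'_b$ comes from the inner strategy. Then lower $U,V$ to $U^+,V^+$, defined by
\begin{equation}\label{eq:update}
W^+(P)=\min\{W(P),\ \Lambda(P)-\Delta'\}-\delta/48,\qquad W\in\{U,V\}.
\end{equation}

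\emph{Proof of} (a). The inner scale $\gamma'=\sqrt{\Delta'/n'}$ lies in $[\gamma/2,2\gamma]$, and $\alpha\le\gamma$. So $\|\nabla\phi_b\|\le\gamma+2\cdot3^{j-1}\gamma\le3^j\gamma$. The other statements follow from $\Lambda(0)\le0$ and induction.

\emph{Proof of} (b). Let $v'$ be the vector provided by the inner strategy in each step, and put
\[
v=\frac e\alpha+\frac45\sum_{U\text{-steps}}v'+\frac85\sum_{V\text{-steps}}v'.
\]
The summands lie in mutually orthogonal subspaces. Hence $\ip{\nabla\phi_b}v$ equals $-\frac15-\frac45$ or $\frac35-\frac85$, that is, $-1$. A step of either kind contributes at most $\frac{16}{25}\omega'/\delta$ to $\|v\|^2$. Therefore
\[
\|v\|^2\le\Big(1+48\cdot\frac{16}{25}\Big)\frac{r\omega'}\delta\le\frac{32r\omega'}\delta=\frac{\omega_j}\Delta.
\]

\emph{Proof of} (c). Since $\gamma'\ge\gamma/2$, the inner strategies satisfy (c). Let $y$ be the answer to $x$ at turn $b$. We have $\|y-x\|\le\sigma\le M\gamma/2$ and $\alpha\gamma\le2\delta/\sqrt r$. By \eqref{eq:confine} and \eqref{eq:sizes},
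\[
|p(y)-P|\le2\cdot4^{48n'}\alpha\sigma\le4^{48n'}M\frac{2\delta}{\sqrt r}\le\frac\delta{48}.
\]
The slopes of $U$ and $V$ differ by less than $1$. So the margin in \eqref{eq:update} gives
\begin{equation}\label{eq:above}
\phi_b(y)\ge\Lambda(p(y))-\Delta'\ge\max\{U^+(p(y)),V^+(p(y))\}.
\end{equation}
If $b'>b$ belongs to the same step, then $\phi_{b'}(y)\le\phi_b(y)$ by induction. If it belongs to a later step, then $\phi'_{b'}(y)=\phi'_{b'}(0)\le0$ by freshness. In that case $\phi_{b'}(y)$ is at most the right-hand side of \eqref{eq:above}.

The function $\frac34U+\frac14V$ is a constant, say $-\Pi$, and initially $\Pi=0$. By \eqref{eq:above}, it remains to show that $\Pi\le\Delta$ at the end. Leave the margins $\delta/48$ aside for the moment.
\begin{itemize}
\item A $V$-step lowers $V$ by $4\delta$ and leaves $U$ unchanged. It raises $\Pi$ by $\delta$.
\item The first $U$-step of a block lowers $U$ by $\delta$ and $V$ by at most $5\delta$. It raises $\Pi$ by at most $2\delta$.
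\item After that step, $V(P)\le U(P)$ for the rest of the block. Each remaining step is a $U$-step and lowers both functions by at most $\delta$.
\end{itemize}
Including the margins, a block raises $\Pi$ by at most $49\delta+\delta$. So $\Pi\le50r\delta=\Delta$.
\end{proof}

\begin{lemma}\label{lem:sizes}
For every sufficiently large $\omega$, there are $k\ge1$ and $r_1,\dots,r_k$ satisfying \eqref{eq:sizes} with $M=2\cdot6^k$, such that
\[
\omega_k\le\omega\qquad\text{and}\qquad n_k\ge\tfrac13(9/8)^{\log^*\omega}\sqrt\omega.
\]
\end{lemma}

\begin{proof}
Let $k=\lfloor\frac23\log^*\omega\rfloor$, and first take each $r_j$ minimal. Then $n_j\le2^{21+6k+193n_{j-1}}$, so $u_j=1000(n_j+k)$ satisfies $u_j\le2^{u_{j-1}}$. Since $\omega_k\le2^{u_k}$, for large $\omega$ we get
\[
\log^*\omega_k\le k+1+\log^*\big(1000(k+1)\big)<\log^*\omega.
\]
Thus $\omega_k<\omega$. Now increase $r_k$ as far as $\omega_k\le\omega$ allows. Then $\omega_k\ge\omega/4$, so $n_k\ge\frac12(6/5)^k\sqrt\omega$. We conclude using $(6/5)^{2/3}>9/8$.
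\end{proof}

\subsection{The population}
Let $\sigma_1,\dots,\sigma_I$ be positive, with $\sigma_{i+1}=\sigma_i/4$. Let $h_1,\dots,h_I$ be convex functions on $\cH=\ell^2$ such that:
\begin{itemize}
\item[(H)] each $h_i$ is $\sigma_i$-Lipschitz and depends only on the projection onto a closed subspace $F_i$, where $F_i\perp F_{i'}$ for $|i-i'|\ge2$.
\end{itemize}
Put $G_i=\mathrm{Id}-\prox_{h_i}$ and $G=\sum_iG_i$. Let $D=\lfloor1/\kappa\rfloor$, so that $q^{-D}\le4$.

The state of the population stores the past decisions. Let $\mathcal W$ be the separable Banach space of sequences $\mathbf w=(w_0,w_1,\dots)$ in $\cH$ with $q^m\|w_m\|\to0$, normed by $\sup_mq^m\|w_m\|$. Let $\Xi=\cH\times\mathcal W$, with the maximum norm.

Let $\chi_i$ equal $1$ on $[0,\sigma_i/4]$, equal $0$ on $[\sigma_i,\infty)$, and be affine in between. Define
\[
\lag(\mathbf w)=\sup_{m\ge0}q^m\|w_{D+m}-w_D\|,\qquad\Gamma(\mathbf w)=\sum_{i=1}^I\chi_i\big(\lag(\mathbf w)\big)\,G_i(w_D).
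\]
With $\rho=1-1/Q$, take $g=0$, $P_x(\cdot)=\delta_{\Phi_x(\cdot)}$ and
\begin{equation}\label{eq:instance}
\Phi_x(\xi,\mathbf w)=\Big(x-\tfrac1{40}\Gamma(\mathbf w),\ (x,w_0,w_1,\dots)\Big),\qquad B\big(x,(\xi,\mathbf w)\big)=x-\rho\xi.
\end{equation}

\begin{lemma}\label{lem:pop}
For $Q\ge2$, this instance satisfies Assumptions \ref{as:1}--\ref{as:3} with $\tau=L=1$, $\beta=\rho$, $\mu=1/Q$ and
\[
f=\frac1{2Q}\|\cdot\|^2+\frac\rho{40}\sum_i\tilde h_i.
\]
\end{lemma}

\begin{proof}
Separate the even and odd indices in (H). This shows that any combination of the $G_i$ with coefficients in $[0,1]$ is $2$-Lipschitz. The $\chi_i$ vary on intervals with disjoint interiors, and $\|G_i\|\le\sigma_i$. So $s\mapsto\sum_i\chi_i(s)G_i(w)$ is $\frac43$-Lipschitz. The maps $\mathbf w\mapsto w_D$ and $\lag$ are $4$- and $8$-Lipschitz, respectively. Hence $\Gamma$ is $20$-Lipschitz, and $\Phi_x$ is a $q$-contraction.

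The fixed point of $\Phi_x$ is $(x-\frac1{40}G(x),(x,x,\dots))$. It is $1$-Lipschitz in $x$, because $G$ is the $2$-Lipschitz gradient of a convex function. Finally, $B_{\mm_x}(x)=x/Q+\frac\rho{40}G(x)=\nabla f(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Apply Lemma \ref{lem:sizes} to $\omega=(Q-1)/400$, and write $n=n_k$. Let $I\ge1$ be the largest integer with $4^{-I}>\epsilon$. For $i\ge1$, set
\[
\Delta_i=16^{-i},\qquad\gamma_i=\sqrt{\Delta_i/n},\qquad\sigma_i=2\cdot3^k\gamma_i,\qquad\eta_i=\sqrt{\Delta_i/\omega}\le\gamma_i.
\]
Take $x_0=0$, $\nu_0=\mm_0$ and $R=3\sqrt\omega$. Put $x_s=0$ for $s<0$. We construct the functions $h_i$ while running the learner.

\medskip
\emph{Step 1: from rounds to turns.} In \eqref{eq:instance}, the functions $h_i$ influence the observations only through the vectors
\[
\Gamma_s=\sum_i\chi_i(\lambda_s)G_i(x_s),\qquad\text{where}\quad\lambda_s=\sup_{m\ge0}q^m\|x_{s-m}-x_s\|.
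\]
The vector $\Gamma_s$ enters the state at round $s+D+1$.

Let turn $1$ consist of the time $0$. For $b\ge2$, let turn $b$ consist of the times $(b-2)D<s\le(b-1)D$. All decisions of a turn are determined by the vectors $\Gamma_s$ of earlier turns. The anchor of a turn is its first decision. Fresh vectors are taken orthogonal to all decisions determined so far.

Group the first $In$ turns into $I$ \emph{stages} of $n$ turns. During stage $i$, let $X_b$ be the set of decisions $x_s$ of turn $b$ with $\lambda_s<\sigma_i$. Such a decision satisfies $\|x_s-x_{s-m}\|\le q^{-m}\sigma_i$ for all $m\ge0$. Since $q^{-D}\le4$, the turns of stage $i$ satisfy \eqref{eq:confine} with $\sigma=\sigma_i$.

\medskip
\emph{Step 2: the functions.} Let $t_0$ be the constant function $3$. In stage $i$, start from $h=0$ and play $\mathsf S_k(\ell_i,\Delta_i)$ with $\ell_i=2\Delta_it_{i-1}$. This yields functions $\phi_{i,b}$, a subspace $E_i$ and a vector $v_i$. At the end of the stage, choose a fresh vector $d_i$ and set
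\begin{gather*}
t_i(x)=\frac{\ip{d_i}x}{\sqrt{\omega\Delta_i}},\\
h_i=\max\big\{0,\ \ell_i+\phi_{i,1},\ \dots,\ \ell_i+\phi_{i,n},\ \ell_i-\Delta_i(1+t_i)\big\}.
\end{gather*}
With $d_0=0$, we have $\nabla\ell_i=\frac12\eta_id_{i-1}$ and $\nabla(\Delta_it_i)=\eta_id_i$. So all pieces of $h_i$ are $\sigma_i$-Lipschitz, and (H) holds with $F_i=\mathbb Rd_{i-1}+E_i+\mathbb Rd_i$. As $\sigma_i=2^{-k}M\gamma_i$, Lemma \ref{lem:game}(c) applies.

We must check that $\Gamma_s$, for $s$ in stage $i$, is determined once its turn has been played.
\begin{itemize}
\item For $i'<i$, the function $h_{i'}$ is already fixed.
\item For $i'>i$, freshness and Lemma \ref{lem:game}(a) give $h_{i'}(x_s)=0=\min h_{i'}$. So $G_{i'}(x_s)=0$.
\item If $\lambda_s\ge\sigma_i$, the $i$-th term vanishes.
\item Otherwise $x_s$ receives an answer $y$. By Lemma \ref{lem:game}(c) and $t_i(y)=0$, no later piece of $h_i$ exceeds the current maximum at $y$. By \eqref{eq:local}, $G_i(x_s)=x_s-y$.
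\end{itemize}
Thus the simulated run is the true run of the learner on the final instance. In particular,
\begin{equation}\label{eq:orth}
\ip{d_I}{x_t}=0\qquad\text{for all }t\le(In-1)D.
\end{equation}

\medskip
\emph{Step 3: the equilibrium.} By Lemma \ref{lem:pop}, $\bar x$ minimizes $\frac1{20\omega}\|\cdot\|^2+\sum_i\tilde h_i$. Hence
\begin{equation}\label{eq:opt}
\bar x=-10\,\omega\,G(\bar x).
\end{equation}
We have $0\le\tilde h_i\le h_i$, $h_1(0)\le6/16$, and $h_i(0)=0$ for $i\ge2$. Comparing with the origin gives $\|\bar x\|^2\le\frac{15}2\omega\le R^2$.

We show by induction that $t_i(\bar x)\ge3$. Suppose that $t_{i-1}(\bar x)\ge3$, and let $y=\bar x-G_i(\bar x)$. Write $G_i(\bar x)$ as a convex combination of gradients of pieces active at $y$. Denote the weights by $\pi_0$ for the zero piece, $\pi_b$ for $\ell_i+\phi_{i,b}$, and $\pi_*$ for the last piece. Then
\[
0\le\ip{d_{i-1}}{G_i(\bar x)}\le\eta_i/2,\qquad\ip{d_i}{G_i(\bar x)}=-\pi_*\eta_i.
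\]
As $\omega\ge1$, this gives $t_{i-1}(y)\ge3-\frac18$ and $t_i(\bar x)\ge t_i(y)-1$. There are three cases.

If $\pi_0>0$, the last piece is nonpositive at $y$. So $t_i(y)\ge2t_{i-1}(y)-1\ge4$.

If $W:=\sum_{b=1}^n\pi_b\ge\frac12$, let $z=\sum_b\pi_b\nabla\phi_{i,b}$. Since $\ip z{v_i}=-W$, we have $\|z\|^2\ge W^2\Delta_i/\omega$. By \eqref{eq:opt}, the projection of $y$ onto $E_i$ is $-(10\omega+1)z$. The active pieces dominate the last one at $y$, so
\[
-W\Delta_i\big(1+t_i(y)\big)\le\sum_b\pi_b\phi_{i,b}(y)\le\ip zy\le-10W^2\Delta_i.
\]
Again $t_i(y)\ge4$.

In the remaining case, $\pi_*\ge\frac12$. Only $G_i$ and, if $i<I$, $G_{i+1}$ have a component along $d_i$. Hence
\[
\ip{d_i}{G(\bar x)}\le-\tfrac12\eta_i+\tfrac12\eta_{i+1}=-\tfrac38\eta_i,
\]
and \eqref{eq:opt} gives $t_i(\bar x)\ge30/8$. This completes the induction.

\medskip
\emph{Step 4: conclusion.} We have shown that $\ip{d_I}{\bar x}\ge3\sqrt{\omega\Delta_I}=4^{-I}R>\epsilon R$. By \eqref{eq:orth}, $\|x_t-\bar x\|>\epsilon R$ for all $t\le(In-1)D$. Finally, $I\ge\frac12\log_4(1/\epsilon)$, $D\ge1/(2\kappa)$, and $\log^*\omega\ge\log^*Q-1$ for large $Q$. The theorem follows from Lemma \ref{lem:sizes}.\qed

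\section{Comments, extensions and future work}\label{sec:comments}
For deterministic learners and a strongly convex steady state, we have determined the complexity of a positively curved closed loop up to the base of the factor $2^{\Theta(\log^*Q)}$. Several questions remain open.

\subsection*{The base}
Our two bounds have different bases, and we did not optimize any constant. The lower bound is asymptotic. It rules out a bound $O(\kappa^{-1}\sqrt Q\log(1/\epsilon))$, but it has no numerical effect at realistic condition numbers.

\subsection*{Randomized learners}
In Lemma \ref{lem:game}, the choice between $U$ and $V$ depends on the learner's position. The usual extension to randomized methods, by a random rotation of a fixed function, therefore does not apply. We do not know whether randomization removes the overhead.

\subsection*{Monotone steady states}
When $x\mapsto B_{\mm_x}(x)$ is strongly monotone but not a gradient, the natural benchmark is $Q/\kappa$ rounds per digit. Our lower bound relies on a potential and does not decide whether this benchmark can be attained.

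\end{document}
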